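# Defining Group Polarization: From Link Changes to First-Order Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group polarization is commonly modelled by networks of friends and enemies, and the modal logic dPNL describes what happens when their links are added or change sign. We study how much this logic can say. Our main result is a dichotomy for classes of finite and infinite networks defined by forbidden finite subnetworks. Over such a class, every first-order property is expressible in dPNL, using finitely many distinct but arbitrarily chosen named agents, if and only if the class has finite *opacity*, a new parameter related to VC-dimension. The condition holds for balanced networks, where three names always suffice, and whenever some signed triangle is forbidden. It fails for the class of networks without four mutual enemies. We also characterize frame definability. Formulas of dPNL define exactly the universal monadic second-order classes. For formulas without propositional variables, we prove a Goldblatt–Thomason-style theorem over collectively connected networks. Over these networks it follows that, of any first-order sentence and its negation, the one that is almost surely true is defined by such a formula.

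## 1 Introduction

A polarized group is one that has split into camps, with agreement inside each camp and disagreement between them. Balance theory [6, 8] explains such splits through the signs of the links between individuals. Certain configurations, such as two enemies with a common friend, are held to be unstable, and their absence forces camps to form. A logic of polarization is therefore only as useful as the configurations it can describe.

The logic PNL of Xiong and Ågotnes [17] has one modality for friends and one for enemies, and it cannot define balance. Pedersen, Smets and Ågotnes [16] added further operators, including modalities that change links, and defined several network properties one at a time. Freiman, Olarte, Pimentel and Fermüller [10] developed games and sequent systems in this setting. Their logic dPNL combines link changes with atoms stating that two named agents are friends or enemies. These works leave open the general question of which properties of networks are expressible.

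For related logics of graph change, the known results mostly give upper bounds. Sabotage logic is the fragment of first-order logic invariant under a suitable bisimulation [4], and it has a Sahlqvist theory [18]. The sabotage, bridge and swap logics translate into hybrid logics with a binder and are strictly weaker than these [2]. In the other direction, undecidability proofs use edge changes to remember points [3], following the spy-point method of [5]. Those reductions first equip the model with auxiliary structure, so they preserve satisfiability but not meaning.

We also use link changes as memory, but in a network that has not been prepared for it. A mark must then be distinguishable from everything already present, and making it must not destroy information. After introducing opacity (Section 2), we show how such marks simulate variables (Section 3). This already gives all of first-order logic on balanced networks with three distinct named agents.

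We then prove an expressive completeness theorem in the tradition of Kamp [13], together with its converse (Section 4). Over a class defined by forbidden subnetworks, with infinite networks allowed and enough distinct names, dPNL has full first-order power exactly when the class has finite opacity. Otherwise one fixed sentence is inexpressible.

Finally, we turn to validity on frames (Section 5). We characterize the definable classes and, for collectively connected networks, the classes definable without propositional variables. The second result is in the spirit of the Goldblatt–Thomason theorem [12] and its hybrid versions [7], but it has a single closure condition, which concerns the random network.

## 2 Link Changes and Opacity

In this section we recall the semantics of dPNL from [10, 16] and introduce the parameter that governs its expressive power.

### 2.1 Kripke semantics for dPNL

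A *network* $N$ is a non-empty set $A$ of agents with disjoint symmetric relations $R^+$ and $R^-$, where $R^+$ is reflexive. The *value* $N(a,b)$ is $+$, $-$ or $0$, according as $(a,b)$ lies in $R^+$, in $R^-$ or in neither. Agents are *linked* if this value is not $0$. For a sign $s\in\{+,-\}$, we call $b$ an *$s$-neighbour* of $a$ (a *friend* or an *enemy*) if $N(a,b)=s$. A network is *collectively connected* (cc) if all pairs are linked.

Subnetworks are always induced. A class is *universal* if it consists of all networks, finite or infinite, that omit a given set of finite subnetworks.

A *model* $M$ based on $N$ adds a valuation of the propositional variables and a map $g$ from nominals to agents. We write $M(a,b)$ for $N(a,b)$. Formulas are given by

$$\phi::=\top\mid p\mid R^s(i,j)\mid\neg\phi\mid\phi\wedge\phi\mid\Diamond^s\phi\mid[A]\phi\mid\langle\mathsf{add}_s\rangle\phi\mid\langle\mathsf{flip}_s\rangle\phi .$$

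The atom $R^s(i,j)$ holds if $N(g(i),g(j))=s$. The modality $\Diamond^s$ ranges over $s$-neighbours, and $[A]$, with dual $\langle A\rangle$, ranges over all agents. The last two formulas hold at $a$ if $\phi$ holds at $a$ after some *change* of the following kind:

- $\mathsf{add}_s$: choose any $b,c$ with $N(b,c)\neq -s$ and give this pair the value $s$. The link may already be present.
- $\mathsf{flip}_s$: choose $b\neq a$ with $N(a,b)=-s$ and give this pair the value $s$.

These are the global link-adding modalities and the local modalities $\langle\oplus\rangle,\langle\ominus\rangle$ of [10]. A change alters at most one pair, and it never removes a link.

We combine changes and tests $\phi?$ into *programs* by composition and choice. As usual, $\langle\chi?\rangle\phi$, $\langle P;Q\rangle\phi$ and $\langle P\cup Q\rangle\phi$ abbreviate $\chi\wedge\phi$, $\langle P\rangle\langle Q\rangle\phi$ and $\langle P\rangle\phi\vee\langle Q\rangle\phi$. Programs do not move the current agent. We write $\mathsf{flip}$ for the choice between the two flips, and $\mathsf{ch}$ for the choice between all four changes.

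First-order formulas use $R^+$, $R^-$, equality and a unary predicate for each propositional variable. Every dPNL formula has a first-order equivalent, with constants for its nominals: at each change, quantify over the affected pair and substitute the updated relations, as in [2, 4].

**Definition 1.** A first-order formula $\psi(x)$ without constants is *expressible* over a class $\mathcal C$ if there are a dPNL formula $\phi$ and a finite set $I$ of nominals such that
$$M,a\Vdash\phi\iff M\models\psi(a)$$
for all agents $a$ and all models $M$ based on members of $\mathcal C$ in which $g$ is injective on $I$.

Thus $\phi$ must be correct whichever agents carry the names. The set $I$ may depend on $\psi$, and nothing is required of networks with fewer than $|I|$ agents.

### 2.2 Opaque sets

A *profile* over a set $F$ of agents is a map $\rho:F\to\{+,-\}$. An agent $x\notin F$ *has* this profile if $N(x,c)=\rho(c)$ for all $c\in F$. A set $X$ *shatters* a finite set $F$ if every profile over $F$ occurs in $X\setminus F$. We say that $F$ is *shattered* if $A$ shatters it. This is the notion of shattering behind the VC-dimension of partial concept classes [1].

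**Definition 2.** A finite set $F\neq A$ is *opaque* if, for every $x\notin F$, the friends of $x$ shatter $F$ and so do the enemies of $x$. The *opacity* of a class is the supremum of the sizes of opaque sets in its members.

Opaque sets are shattered, and consequently their subsets are opaque.

**Example 1.** A class that omits a triangle with given signs $s_1,s_2,s_3$ has opacity at most $1$. Indeed, let $F$ be opaque with $|F|\ge2$, and let $c\in F$. Choose $x\notin F$ with $N(x,c)=s_1$. At least two profiles have value $s_2$ at $c$, so $x$ has an $s_3$-neighbour $y\neq x$ outside $F$ with $N(y,c)=s_2$. This produces the triangle.

Such a class can still have arbitrarily large shattered sets. For instance, two groups of mutual friends, linked to each other arbitrarily, contain no three mutual enemies.

**Example 2.** The class of networks without four mutual enemies has infinite opacity. Take a finite group $F$ of mutual friends. Add two camps, with friendship inside each and enmity between them, and let each camp contain every profile over $F$. Then $F$ is opaque, and the network is the union of three groups of friends.

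## 3 From Link Changes to Variables

In this section we isolate what is needed to simulate a bound variable, and we supply it when some profile is unused.

### 3.1 Anchors

A formula is *rigid* if its truth depends on the agents, the valuation and $g$, but not on the links. Nominals are not formulas of dPNL, but we can recover them. Put

$$\mathsf{end}(i,j):=\big(R^-(i,j)\wedge\langle\mathsf{flip}_+\rangle R^+(i,j)\big)\vee\langle\mathsf{add}_+\rangle\big(R^+(i,j)\wedge\langle\mathsf{flip}_-\rangle R^-(i,j)\big).$$

**Lemma 1.** *The formula $\mathsf{end}(i,j)$ holds at $a$ iff $g(i)\ne g(j)$ and $a\in\{g(i),g(j)\}$.*

*Proof.* A link between distinct agents can be flipped exactly at its endpoints, and a loop cannot be flipped. The first disjunct covers enemies. The second covers friends and unlinked agents. ∎

Hence $\mathsf{dist}(I):=\bigwedge_{i\neq j\in I}\langle A\rangle\mathsf{end}(i,j)$ says that $g$ is injective on $I$. In that case, for distinct $i,j,j'\in I$, the rigid formula $\mathsf{end}(i,j)\wedge\mathsf{end}(i,j')$ holds exactly at $g(i)$.

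Let $\mathcal M$ be a class of models. Suppose that finitely many rigid formulas define distinct single agents in each member of $\mathcal M$. We call these agents *anchors* and write $\alpha_c$ for the formula defining $c$. Put

$$\mathsf{set}_s(\nu,\gamma):=(\Diamond^s\nu)?\ \cup\ \big((\neg\Diamond^s\nu)?\,;\mathsf{ch}\,;(\gamma\wedge\Diamond^s\nu)?\big).$$

At a non-anchor $z$, the program $\mathsf{set}_s(\alpha_c,\top)$ has a run. Every run gives $\{z,c\}$ the value $s$ and alters nothing else. So links to anchors can be set at will.

### 3.2 Binding schemes

A *position* over $M\in\mathcal M$ is a triple $(M',z_1\ldots z_m,\lambda)$. Here $M'$ differs from $M$ at most in its links, the *bound* agents $z_1,\dots,z_m$ are distinct non-anchors, and $\lambda$ is a finite record called the *log*. Anchors and bound agents are *known*. In formulas, we refer to known agents by their indices.

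**Definition 3.** A *binding scheme* of length $q$ for $\mathcal M$ declares some positions with $m\le q$ to be *legal*, including $(M,\varnothing,\varnothing)$ for each $M\in\mathcal M$. It provides the following formulas and programs, which depend only on $m$ and $\lambda$ and must work in every legal position.

- **(B1)** For each bound agent $z$, a formula $\nu_z$ that holds in $M'$ exactly at $z$.
- **(B2)** For each known agent $c$ and sign $s$, a formula that holds in $M'$ at an unknown agent $y$ iff $M(y,c)=s$.
- **(B3)** If $m<q$, finitely many programs $P_{\lambda'}$, indexed by logs. At each unknown agent $z$, at least one of them has a run. Every run of $P_{\lambda'}$ at $z$ yields a model $M''$ such that $(M'',z_1\ldots z_mz,\lambda')$ is legal.

**Lemma 2.** *If $\mathcal M$ has a binding scheme of length $q$, then every first-order $\psi(x)$ of quantifier rank below $q$ is equivalent over $\mathcal M$ to a dPNL formula. This formula uses only the nominals and propositional variables of $\psi$, the anchors and the scheme.*

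*Proof.* Put $\nu_c=\alpha_c$ for anchors. A *table* $\Delta$ assigns values to the pairs of known agents. It is *correct* in a position if these are their values in $M$.

Let $\theta$ be a sentence of rank at most $q-m$, with constants for the known agents. We define a formula $\theta^{\Delta,\lambda}$ with the following property: in every legal position with log $\lambda$ and correct table $\Delta$, it holds everywhere in $M'$ if $M\models\theta$, and nowhere otherwise.

Equalities and relational atoms become $\top$ or $\bot$, as determined by the indices and $\Delta$. The atom $p(c)$ becomes $\langle A\rangle(\nu_c\wedge p)$. Boolean connectives are unchanged. For $\theta(v)$ of rank below $q-m$, put

$$\mathsf{here}^{\Delta,\lambda}(\theta):=\bigvee_c\big(\nu_c\wedge\theta(c)^{\Delta,\lambda}\big)\ \vee\bigvee_{\Delta',\lambda'}\Big(\bigwedge_c\neg\nu_c\wedge\mathsf{row}_{\Delta'}\wedge\langle P_{\lambda'}\rangle\,\theta(z_{m+1})^{\Delta',\lambda'}\Big).$$

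Here $c$ ranges over the known agents, and $\Delta'$ over the extensions of $\Delta$ to one more agent. The formula $\mathsf{row}_{\Delta'}$ uses (B2) to say that the new row lists the values in $M$ between the current agent and the known agents.

By (B1)–(B3) and induction, $\mathsf{here}^{\Delta,\lambda}(\theta)$ holds in $M'$ at $y$ iff $M\models\theta(y)$. We may therefore translate $\exists v\,\theta$ as $\langle A\rangle\mathsf{here}^{\Delta,\lambda}(\theta)$.

In the initial position, the formulas $\langle A\rangle(\alpha_c\wedge\Diamond^s\alpha_{c'})$ determine the correct table. A case distinction on this table, followed by $\mathsf{here}^{\Delta,\varnothing}(\psi)$, expresses $\psi$. ∎

### 3.3 Using a vacant profile

**Lemma 3.** *Let $\alpha_0,\dots,\alpha_k$, with $k\geq1$, define anchors $c_0,\dots,c_k$ in $\mathcal M$, and let $\pi_1,\dots,\pi_k$ be rigid. Suppose that*
$$\mu:=\bigwedge_{l=0}^k\neg\alpha_l\ \wedge\ \bigwedge_{l=1}^k\big((\pi_l\wedge\Diamond^+\alpha_l)\vee(\neg\pi_l\wedge\Diamond^-\alpha_l)\big)$$
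*is false everywhere in every member of $\mathcal M$. Then $\mathcal M$ has binding schemes of every length that use no further nominals or variables.*

*Proof.* We mark the bound agents by $\mu$ and order them along a path of enemies starting at $z_0:=c_0$. Logs are empty. A position is legal if:

1. $M'$ differs from $M$ only on pairs of known agents;
2. $\mu$ holds in $M'$ at $z_1,\dots,z_m$;
3. for $0\le l<l'\le m$, the value $M'(z_l,z_{l'})$ is $-$ if $l'=l+1$, and $+$ otherwise.

By the first condition, $\mu$ holds at no other agent. Let $\nu_{-1}=\bot$, $\nu_0=\alpha_0$ and $\nu_l=\mu\wedge\Diamond^-\nu_{l-1}\wedge\neg\nu_{l-2}$. Then $\nu_l$ defines $z_l$, which gives (B1). The formulas $\Diamond^s\nu_l$ and $\Diamond^s\alpha_l$ give (B2).

For (B3), consider
$$\gamma:=\langle A\rangle\big(\alpha_1\wedge\langle\mathsf{flip}\rangle^m[A]\neg\mu\big).$$
A flip at $c_1$ changes the truth of $\mu$ at no more than one agent, and it can falsify $\mu$ at any chosen agent. So, whenever $\mu$ holds at $z_1,\dots,z_m$, the formula $\gamma$ says that $\mu$ holds nowhere else.

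At an unknown agent $z$, first run $\mathsf{set}_{s_l}(\nu_l,\gamma)$ for $l=0,\dots,m$, where $s_m=-$ and the other signs are $+$. A change made at $z$ cannot alter an existing link between known agents, so it preserves conditions 2 and 3. If $\gamma$ holds afterwards, then $\nu_l$ still defines $z_l$, and the final test forces the altered pair to be $\{z,z_l\}$. Conversely, giving that pair the value $s_l$ leaves $\mu$ unaffected and passes the test.

Then, for $l=1,\dots,k$, set the link from $z$ to $c_l$ to $+$ if $\pi_l$ holds at $z$, and to $-$ otherwise. The resulting position is legal. ∎

**Corollary 1.** *Let $k\ge2$, and suppose that no member of $\mathcal C$ has a shattered set of size $k$. Then every first-order formula is expressible over $\mathcal C$ with $|I|=k+1$. In particular, three nominals suffice over the networks in which no 4-cycle of links has exactly one negative link.*

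*Proof.* Obtain $k+1$ anchors from Lemma 1. A profile $\pi$ over $c_1,\dots,c_k$ gives a formula $\mu_\pi$, with each $\pi_l\in\{\top,\bot\}$. Lemmas 2 and 3 give a translation $\psi_\pi$ of $\psi$ that is correct whenever $[A]\neg\mu_\pi$ holds. Some profile is missing, so $\bigvee_\pi([A]\neg\mu_\pi\wedge\psi_\pi)$ expresses $\psi$.

For the last claim, agents with profiles $(+,+)$ and $(+,-)$ over the same pair form a 4-cycle with exactly one negative link. ∎

The last case includes the *balanced* networks, where no cycle has an odd number of negative links [6]. It also includes the *weakly balanced* ones, where no cycle has exactly one [8].

## 4 The Dichotomy

We now state the main result. Let $\mathsf{twins}$ be the sentence
$$\exists x\exists y\,\big(x\neq y\wedge\neg p(x)\wedge\neg p(y)\wedge\forall u\,(p(u)\to(R^+(x,u)\leftrightarrow R^+(y,u)))\big).$$
If $p$ holds of the public figures, it says that two other agents support the same ones.

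**Theorem 1.** *For a universal class $\mathcal C$, the following are equivalent.*

1. *Every first-order formula $\psi(x)$ is expressible over $\mathcal C$, in the sense of Definition 1.*
2. *The sentence $\mathsf{twins}$ is expressible over $\mathcal C$.*
3. *$\mathcal C$ has finite opacity.*

Clearly (1) implies (2). Proposition 1 shows that (2) implies (3), and Proposition 2 that (3) implies (1).

### 4.1 When changes leave no trace

**Definition 4.** Let $G$ be a set of agents of $N$ such that $Y=A\setminus G$ is non-empty. The pair $(N,G)$ is a *screen* if every $y\in Y$ satisfies the following conditions.

- **(S1)** $y$ is linked to every member of $G$.
- **(S2)** For each sign $s$ and each profile over a finite subset of $G$, infinitely many $s$-neighbours of $y$ in $Y$ have that profile.
- **(S3)** If $G$ is infinite, then $y$ has infinitely many friends and infinitely many enemies in $G$.

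Every change turns a screen into a screen. This yields the following invariance property, proved in the Appendix.

**Lemma 4.** *Let $M,M'$ be based on screens $(N,G),(N',G')$, with every propositional variable true exactly on $G$, respectively $G'$. Let $f$ be a value-preserving bijection between finite sets $F\subseteq G$ and $F'\subseteq G'$, with $g(i)\in F$ and $f(g(i))=g'(i)$ for all $i\in I$. Suppose that one of the following holds:*

- *(a) $F=G$ and $F'=G'$;*
- *(b) $G$ and $G'$ are infinite, and one value $\varepsilon$ is shared by all two-element subsets of $G$ not contained in $F$ and all those of $G'$ not contained in $F'$.*

*Say that $a$ matches $a'$ if $a\in F$ and $a'=f(a)$, or if $a\notin G$, $a'\notin G'$ and $N(a,c)=N'(a',f(c))$ for all $c\in F$. Then matching agents satisfy the same formulas with nominals in $I$.*

**Remark 1.** With $G=\varnothing$, a polarized network with two infinite camps is a screen. So is a countably infinite cc network with random signs, almost surely. Without names, truth in a model therefore cannot even detect polarization.

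**Proposition 1.** *If the universal class $\mathcal C$ has infinite opacity, then two pointed models based on members of $\mathcal C$, both with injective $g$, satisfy the same dPNL formulas but disagree on $\mathsf{twins}$.*

*Proof.* By Ramsey's theorem there is a value $\varepsilon$ such that members of $\mathcal C$ have arbitrarily large opaque sets in which all pairs of distinct agents have value $\varepsilon$.

Take constants $u_0,u_1,\dots$, a unary predicate $Y^*$, and a function symbol $f_{s,\rho}$ for each sign $s$ and each $\rho\in\{+,-\}^\omega$. Add to the axioms of $\mathcal C$ the following statements:

- the $u_l$ are distinct, lie outside $Y^*$, and have pairwise value $\varepsilon$;
- $Y^*$ is non-empty;
- for $y\in Y^*$, the agent $f_{s,\rho}(y)$ lies in $Y^*$, is an $s$-neighbour of $y$, and is a $\rho(l)$-neighbour of $u_l$ (one statement for each $s,\rho,l$).

Each finite subset holds in a network with a large enough opaque set. By compactness the whole theory has a model. Put $G=\{u_l:l\in\omega\}$.

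Call a profile over $G$ *mixed* if it takes both signs infinitely often. Start with a non-empty finite subset of $Y^*$ whose members have mixed profiles. Enlarge it one agent at a time, treating each triple $(y,s,\tau)$ infinitely often, where $y$ is an agent already chosen and $\tau$ is a profile over a finite subset of $G$. To treat a triple, add an $s$-neighbour of $y$ in $Y^*$ whose profile is mixed, extends $\tau$, and differs from all profiles used so far. The resulting set, together with $G$, induces a screen in $\mathcal C$.

Do this twice. The first time, start with a single agent. The second time, start with an agent and an enemy of hers with the same profile. Make all propositional variables true exactly on $G$, and let the $l$-th nominal denote $u_l$. Then $\mathsf{twins}$ holds only in the second model. Lemma 4(b), applied to the identity on a large enough set $\{u_0,\dots,u_n\}$, shows that the models agree at $u_0$ on any given formula. ∎

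### 4.2 Levels and grades

Now let $\mathcal C$ be universal, and fix $k\ge1$ such that no member has an opaque set of size $k$. As Example 1 shows, there need not be a vacant profile. We will instead sort the agents into levels, according to how varied their neighbours are, and find a profile that is vacant at some level.

For a set $F$ of $k$ agents, let $W_0(F)=A\setminus F$. Let $W_{j+1}(F)$ consist of those $x\notin F$ whose friends in $W_j(F)$ shatter $F$ and whose enemies in $W_j(F)$ also shatter $F$. These sets decrease with $j$ and are first-order definable from $F$.

**Lemma 5.** *There is $r$ such that $W_r(F)=\varnothing$ for every set $F$ of $k$ agents in every member of $\mathcal C$.*

*Proof.* Otherwise, compactness gives an $\omega$-saturated member of $\mathcal C$ with a set $F$ of $k$ agents for which $W=\bigcap_jW_j(F)$ is non-empty. Let $x\in W$, let $s$ be a sign and let $\rho$ be a profile over $F$. Then $x$ has an $s$-neighbour with profile $\rho$ in each $W_j(F)$, and hence, by saturation, in $W$. So $F$ is opaque in the subnetwork on $F\cup W$. This subnetwork belongs to $\mathcal C$, a contradiction. ∎

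Changing links disturbs the levels. We therefore define them in several grades of strictness, so that the changes we make cost at most one grade. Fix $q\geq2$ and $\ell$ with $2^\ell>q$, and put
$$L=6(r+1),\qquad n_d=k+1+d\ell,\qquad b_0=0,\qquad b_{j+1}=2^{k+1}(kL+b_j).$$
Choose an even $w>\max(b_r,2L)$. Using Lemma 1, take $n_Lw+q$ anchors. Arrange them into *panels* $Q_0,\dots,Q_{n_L-1}$ of size $w$ and further anchors $e_1,\dots,e_q$.

A *grade* is a number $d\in\{0,\dots,L\}$. A *code* is a sequence of signs $\rho=(\rho_0,\rho_1,\dots)$ of length at most $n_L$, and a *$d$-code* is one of length $n_d$. A non-anchor $x$ *$d$-fits* a code $\rho$, of any length, if for each index $l$ of $\rho$,
$$N(x,c)=\rho_l\quad\text{for all but at most }L-d\text{ anchors }c\in Q_l .$$
Since $w>2L$, no agent fits two different codes of the same length, whatever the grades.

Let $D^d_0$ be the set of non-anchors. Let $D^d_{j+1}$ consist of the non-anchors that have, for every $d$-code $\rho$, a $\rho_0$-neighbour in $D^d_j$ that $d$-fits $\rho$. Each $D^d_j$ is defined by a dPNL formula, and induction on $j$ gives $D^{d+1}_j\subseteq D^d_j$.

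Level $j$ is *full at grade $d$* if every $d$-code is $d$-fitted by some member of $D^d_j$. Fullness at grade $d+1$ implies fullness at grade $d$.

**Lemma 6.** *In every member of $\mathcal C$, and for every choice of distinct anchors, there are $d\le L-6$ and $h\le r$ such that level $h$ is not full at grade $d$ and, if $h>0$, level $h-1$ is full at grade $d+6$.*

*Proof.* For $1\le v\le w$, let $F_v$ consist of the $v$-th anchors of $Q_1,\dots,Q_k$. We claim that each $x\in D^0_j$ lies in $W_j(F_v)$ for all but at most $b_j$ indices $v$.

This is clear for $j=0$. For $x\in D^0_{j+1}$, choose a witness for each of the $2^{k+1}$ codes of length $k+1$. For each witness, discard the at most $kL$ indices $v$ at which its links to $F_v$ deviate from its code. Also discard the at most $b_j$ indices for which it lies outside $W_j(F_v)$. For every remaining $v$, the witnesses show that $x\in W_{j+1}(F_v)$. This proves the claim.

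Since $w>b_r$, Lemma 5 gives $D^0_r=\varnothing$. So level $r$ is not full at any grade. Let $h(d)\le r$ be the least level that is not full at grade $d$. This function is non-increasing, so two consecutive terms among the $r+2$ numbers $h(0),h(6),\dots,h(L)$ coincide. Take $h=h(d)=h(d+6)$. ∎

**Lemma 7.** *Let $N_1,N_2$ be networks with the same agents and anchors. Let $S\subseteq T$, where $|T|\le q$ and $S$ contains no anchor. Suppose that every pair on which the networks differ meets $S$ or is contained in $T$. Then, for all $j$ and all $d<L$,*
$$D^{d+1}_j(N_1)\setminus S\subseteq D^d_j(N_2).$$

*Proof.* We use induction on $j$, the case $j=0$ being trivial. Let $x\in D^{d+1}_{j+1}(N_1)\setminus S$, and let $\rho$ be a $d$-code. Its $2^\ell>q$ extensions to $(d+1)$-codes have distinct witnesses for $x$ in $N_1$. One of these witnesses, $y$, lies outside $T$. The values between $y$ and $x$, and between $y$ and the anchors, are the same in both networks. By induction $y\in D^d_j(N_2)$. So $y$ is a witness for $x$ and $\rho$ in $N_2$. ∎

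### 4.3 Binding by promotion

To bind an agent, we give her the vacant code and enough new neighbours to raise her to level $h$. These neighbours have no names. The main point is that they can nevertheless be recognized later, so that the original links can be recovered.

**Proposition 2.** *If the universal class $\mathcal C$ has finite opacity, then every first-order formula $\psi(x)$ is expressible over $\mathcal C$.*

*Proof.* Use the construction above, with $q$ greater than the quantifier rank of $\psi$. Fix $d\le L-6$, $h\le r$ and a $d$-code $\pi$. Let $\mathcal M$ be the class of models with distinct anchors in which

- no member of $D^d_h$ $d$-fits $\pi$, and
- if $h>0$, level $h-1$ is full at grade $d+6$.

Membership in $\mathcal M$ is expressed by a dPNL formula. By Lemma 6, finitely many such classes cover all models based on $\mathcal C$ with distinct anchors. By Lemma 2 and a case distinction, it suffices to give a binding scheme of length $q$ for $\mathcal M$.

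**The programs.** To bind $z$ as $z_{m+1}$, we first *stamp* her by setting her links to anchors as follows:

- every link to $Q_l$ gets the sign $\pi_l$, for $l<n_d$;
- half of the links to $Q_{n_d}$ become positive, and half negative;
- she becomes a friend of $e_{m+1}$ and an enemy of the other $e_l$.

If $h=0$, nothing more is done, and there are no tasks or repairs in what follows.

If $h>0$, call the $(d+2)$-codes *tasks*. For a task $\rho$ and $2\le t\le6$, let $X^\rho_t$ be the set of members of $D^{d+t}_{h-1}$ that $(d+t)$-fit $\rho$. Let $\chi^\rho_t$ be a formula defining it. These sets decrease with $t$. They have the following properties, where $2\le t<6$ in (X2) and (X3).

- **(X1)** An agent's links to the anchors fit at most one task. Those of a stamped agent fit none.
- **(X2)** If $N_1,N_2$ differ on at most one pair, then $X^\rho_{t+1}(N_1)\subseteq X^\rho_t(N_2)$.
- **(X3)** If $N_1,N_2$ differ only on pairs meeting a set $S$ of at most $q$ non-anchors, then $X^\rho_{t+1}(N_1)\setminus S\subseteq X^\rho_t(N_2)$.

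Property (X1) holds because $w/2>L$. For (X2), apply Lemma 7 with $S=\varnothing$ and $T$ the altered pair, and note that the lower grade tolerates one more deviation per panel. For (X3), apply Lemma 7 with $T=S$.

After stamping $z$, we go through the tasks $\rho$ in a fixed order. For each of them, with $s=\rho_0$, we run one of the following programs:
$$(\Diamond^s\chi_3^\rho)?,\qquad (\neg\Diamond^s\chi_3^\rho)?\,;\mathsf{flip}_s\,;(\Diamond^s\chi_5^\rho)?,\qquad(\neg\Diamond^s\chi_3^\rho)?\,;\mathsf{add}_s\,;(\Diamond^s\chi_5^\rho)?$$
The last two are *repairs*. The log records which program was used for each bound agent and each task. For each extension $\lambda'$ of the log to $z_{m+1}$, the program $P_{\lambda'}$ stamps the current agent and then follows the new entries. The legal positions are those reached from $(M,\varnothing,\varnothing)$ by at most $q$ runs of these programs at unknown agents.

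**Claim 1.** *A repair for $z$ and $\rho$ alters exactly one pair $\{z,y\}$, where $y$ is an unstamped non-anchor that fits $\rho$ and lies in $X^\rho_5$ after the repair. Moreover, $M(z,y)=-\rho_0$ if the repair is a flip, and $M(z,y)=0$ if it is an addition.*

We argue by induction along the runs. Let $N_1,N_2$ be the networks before and after the repair, and let $y$ witness its final test. By (X2), $y\in X^\rho_4(N_1)\subseteq X^\rho_3(N_1)$. The first test then gives $N_1(z,y)\ne\rho_0$, whereas $N_2(z,y)=\rho_0$. So $\{z,y\}$ is the altered pair.

By induction, earlier repairs have left all links to anchors intact. So (X1) shows that $y$ is unstamped, and she has her original links to the anchors. These fit no other task, so $\{z,y\}$ has not been altered before. Its original value is therefore determined by the kind of change. This proves the claim. We call $y$ the *partner* in the repair.

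Let $S$ be the set of agents stamped so far, so that $|S|\le q$. By Claim 1, any two networks met so far differ only on pairs meeting $S$. Hence (X3) applies to them, in either direction. We also have:

$(\ast)$ *If $z\in S$ and $y\notin S$ is a non-anchor, then $\{z,y\}$ can have been altered only in the repair for $z$ and the unique task that $y$ fits.*

**Claim 2.** *Condition (B3) holds.*

We must show that, at each task $\rho$, one of the three programs has a run. Suppose that the first has none in the current network $N_1$.

Level $h-1$ is full at grade $d+6$ in $M$, and $\rho$ has more than $q$ extensions to $(d+6)$-codes. So there is $y\in X_6^\rho(M)\setminus S$. By (X3), $y\in X_5^\rho(N_1)\subseteq X_3^\rho(N_1)$, and hence $N_1(z,y)\neq\rho_0$. A flip or an addition gives this pair the value $\rho_0$. The new network still differs from $M$ only on pairs meeting $S$. By (X3) it has $y\in X^\rho_5$, so the final test succeeds.

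**Claim 3.** *Condition (B1) holds.*

Let $\mu$ define the members of $D^{d+1}_h$ that $d$-fit $\pi$. We show that, in a legal position, $\mu$ holds in $M'$ exactly on $S$.

If $y\notin S$ satisfies $\mu$, then $y\in D^d_h(M)$ by Lemma 7, and $y$ $d$-fits $\pi$ in $M$. This contradicts $M\in\mathcal M$.

Every $z\in S$ $d$-fits $\pi$ by her stamp, which settles the case $h=0$. Let $h>0$. Just after task $\rho$ was treated for $z$, she had a $\rho_0$-neighbour $y_\rho$ in $X^\rho_3$. By (X1), the agents $y_\rho$ were then unstamped and are pairwise distinct.

Any $(d+1)$-code $\sigma$ extends to more than $q$ tasks, so it extends to some $\rho$ with $y_\rho\notin S$. By $(\ast)$, this agent is still a $\rho_0$-neighbour of $z$ in $M'$. By (X3) she lies in $X^\rho_2(M')$. Thus she lies in $D^{d+1}_{h-1}(M')$ and $(d+1)$-fits $\sigma$. As $\sigma$ was arbitrary, $z\in D^{d+1}_h(M')$.

Consequently $\nu_{z_l}:=\mu\wedge\Diamond^+\alpha_{e_l}$ defines $z_l$.

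**Claim 4.** *Condition (B2) holds.*

Let $y$ be unknown. Her links to the anchors are unchanged. For a bound agent $z$, the value of $\{z,y\}$ is unchanged unless $y$ was the partner in a repair for $z$. In that case the log determines the original value, by Claim 1. So it remains to recognize partners.

Suppose that the log records a repair for $z$ and $\rho$, leading from $N_1$ to $N_2$. We show that $y$ was its partner iff
$$M',y\Vdash\chi_4^\rho\wedge\Diamond^{\rho_0}\nu_z .$$
If $y$ was the partner, then $y\in X^\rho_5(N_2)$, so $y\in X^\rho_4(M')$ by (X3). By $(\ast)$, her link to $z$ still has sign $\rho_0$.

Conversely, suppose that the formula holds. By (X3), $y\in X_3^\rho(N_1)$, so the first test of the repair gives $N_1(z,y)\ne\rho_0$. The pair $\{z,y\}$ has therefore been altered. Since $y$ fits $\rho$, property $(\ast)$ shows that this happened in the repair in question.

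The formulas required in (B2) are now Boolean combinations, determined by the log, of these tests and the formulas $\Diamond^s\nu_z$. This completes the scheme. ∎

By Theorem 1 and Examples 1 and 2, dPNL with enough distinct names has full first-order power over the networks without three mutual enemies, but not over those without four.

## 5 From Models to Frames

A formula is *valid* on a network if it holds at all agents, under all valuations and all maps $g$. It *defines* the class of networks on which it is valid. Validity lets a formula select a favourable valuation or choice of names, and in this section we determine what that adds. No restriction is placed on $g$.

### 5.1 Arbitrary formulas

For rigid $\alpha$, the formula
$$\mathsf{one}(\alpha):=\langle A\rangle\alpha\wedge[A]\big(\alpha\to\neg\langle\mathsf{ch}\rangle\Diamond^-\alpha\big)$$
says that $\alpha$ holds at exactly one agent. Indeed, one change can make two distinct agents enemies, but nobody can become her own enemy.

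**Theorem 2.** *A class of networks is defined by a dPNL formula iff it is defined by a sentence $\forall P_1\ldots\forall P_n\,\psi$, where the $P_l$ are unary and $\psi$ is first-order. The formula can be chosen without nominals.*

*Proof.* From left to right, take the first-order translation and universally quantify its free variable, its constants and its unary predicates.

For the converse, regard the $P_l$ as propositional variables, and take three fresh ones $p_0,p_1,p_2$. Form $\mu$ as in Lemma 3, with $k=1$, $\alpha_0=p_0$, $\alpha_1=p_1$ and $\pi_1=p_2$. Put
$$\beta:=\mathsf{one}(p_0)\wedge\mathsf{one}(p_1)\wedge[A]\neg(p_0\wedge p_1)\wedge[A]\neg\mu .$$
Lemmas 2 and 3 give a formula $\psi^*$ equivalent to $\psi$ on the models of $\beta$.

In a network with at least two agents, $\beta$ can be made true whatever the values of the $P_l$. Choose distinct $c_0,c_1$ for $p_0,p_1$, and make $p_2$ true exactly at the agents that are not friends of $c_1$. So $\beta\to\psi^*$ defines the required class among these networks. It is also valid on the one-agent network. If that network is to be excluded, add the conjunct $\neg\mathsf{one}(\top)$. ∎

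Balance was the main target of the extensions in [16]. Theorem 2 settles its definability in dPNL, as we show in the Appendix.

**Corollary 2.** *A single dPNL formula defines balance among finite networks. No dPNL formula defines it among all networks.*

### 5.2 Pure formulas

A formula is *pure* if it contains no propositional variables. In this subsection all networks are cc, definability is relative to the cc networks, and first-order sentences have no unary predicates.

Let $E_n$ say that every set of at most $n$ agents is shattered. Since cc networks are just graphs, the following classical facts apply ([9, 11]; see [14, Chapter 12]).

- Up to isomorphism, exactly one countable network satisfies every $E_n$. We call it the *random network*.
- Any two networks satisfying $E_n$ agree on all sentences of quantifier rank at most $n$.
- A sentence holds in the random network iff it is *almost surely true*, that is, the proportion of networks on $\{1,\dots,m\}$ satisfying it tends to $1$.

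A class *hides* a finite network $H$ if an opaque set in one of its members induces a copy of $H$.

**Theorem 3.** *A class $\mathcal K$ of cc networks is defined among cc networks by a pure formula iff*

1. *it is defined among them by a first-order sentence, and*
2. *if it hides every finite cc network, then it contains the random network.*

*Proof.* Let the pure formula $\phi$ define $\mathcal K$. The first-order translation gives (1).

For (2), suppose that $\mathcal K$ hides every finite network, but $\phi$ fails in the random network at $a$ under $g$. Let $F$ consist of $a$ and the agents named in $\phi$, and let $H$ be the subnetwork on $F$. The random network together with $F$ is a screen.

For $t\ge1$, extend $H$ by $t$ agents, and take an opaque copy $F_t$ of the extension in a member of $\mathcal K$. Let $F'\subseteq F_t$ be the copy of $H$. Every $x\notin F'$ has, for each sign $s$ and each profile over $F'$, at least $2^{t-1}$ $s$-neighbours with that profile. For $x\notin F_t$ this follows from opacity, and for $x\in F_t\setminus F'$ from the fact that $F_t$ is shattered.

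By (1) and compactness, some member of $\mathcal K$ forms a screen with a copy of $H$. By Lemma 4(a), $\phi$ is not valid on that member, a contradiction.

Conversely, let $\psi$ define $\mathcal K$ and assume (2). If the random network is not in $\mathcal K$, fix a finite $H$ that $\mathcal K$ does not hide. Since subsets of opaque sets are opaque, we may assume $|H|\ge3$. Choose $n\ge2$ at least the quantifier rank of $\psi$, and greater than $|H|$ if $H$ has been fixed. Let $\phi$ be the conjunction of the following pure formulas.

**(a)** For each $\pi\in\{+,-\}^n$, the formula
$$\big(\mathsf{dist}(\{i_0,\dots,i_n\})\wedge[A]\neg\mu_\pi\big)\to\psi_\pi ,$$
with $\mu_\pi$ and $\psi_\pi$ as in the proof of Corollary 1.

**(b)** For each network outside $\mathcal K$ with $m\le n$ agents, up to isomorphism, a formula that is invalid exactly on its copies. For $m=1$, take $\neg\mathsf{one}(\top)$. For $m\geq2$, negate the conjunction of $\mathsf{dist}(\{i_1,\dots,i_m\})$, the relational atoms describing the network, and $[A]\bigvee_{l\neq l'}\mathsf{end}(i_l,i_{l'})$.

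**(c)** If $H$ has been fixed, a formula denying that $i_1,\dots,i_{|H|}$ name distinct agents forming an opaque copy of $H$. With the anchors of Lemma 1, Definition 2 can be written out using $[A]$ and $\Diamond^\pm$.

All these formulas are valid on the members of $\mathcal K$. Let $N\notin\mathcal K$. If $N$ has at most $n$ agents, then a conjunct in (b) is invalid on it. Suppose that it has more.

If $E_n$ fails in $N$, then some set of at most $n$ agents is not shattered, and neither is any finite superset. Let $i_1,\dots,i_n$ name such a set of exactly $n$ agents, and let $i_0$ name another agent. For a missing profile $\pi$, the antecedent in (a) is true and $\psi_\pi$ is false.

If $E_n$ holds in $N$, then $N$ agrees with the random network on $\psi$. So the random network is not in $\mathcal K$, and conjunct (c) is present. By $E_n$, the network $N$ contains a copy $F$ of $H$, and $F\cup\{x\}$ is shattered for every $x\notin F$. Thus $F$ is opaque, and (c) is invalid on $N$. ∎

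The final case distinction resembles the compress-or-random arguments of catalytic computation [15]. Either the network has an unused profile, which provides memory, or it is random enough that the answer is known in advance.

**Corollary 3.** *Over cc networks, every almost surely true first-order sentence is defined by a pure formula. Hence every first-order sentence or its negation is so defined.*

*Proof.* If the random network satisfies a sentence, then condition (2) of Theorem 3 holds for its class. ∎

**Example 3.** The alternative in Corollary 3 cannot be removed. Consider the property that two distinct agents have the same friends. It fails in the random network, so its negation is defined by a pure formula. The property itself hides every $H$: take a copy of $H$ in the random network and duplicate an agent outside it, making the two duplicates friends. By Theorem 3, no pure formula defines it.

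## 6 Concluding Remarks

We have shown that link changes, introduced to describe quarrels and reconciliations, can also do the work of quantifiers. Over universal classes with enough distinct named agents, finite opacity is the exact condition for this. On frames, the same mechanism gives all of universal monadic second-order logic and, over cc networks, a characterization of the classes with pure definitions.

Three questions remain open. First, the negative half of Theorem 1 uses infinite networks. Finite opacity remains sufficient over the finite members of a universal class, but we have not shown it to be necessary there. Second, we do not know whether finite opacity can be decided from a finite list of forbidden subnetworks. Third, Theorem 3 is restricted to cc networks, because in general the sentences $E_n$ do not determine the structure of the unlinked pairs.

Freiman et al. [10] propose limiting the political capital that players may spend on changes. For a fixed class and the least admissible $\ell$, our translation nests a number of changes that is polynomial in the quantifier rank. It would be interesting to determine the least capital that a given property requires.

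## Appendix: Deferred Proofs

**Proof of Lemma 4.** We use induction on formulas, simultaneously for all models, maps $f$ and agents satisfying the hypotheses. Matching agents agree on atoms, and the Boolean cases are immediate. By symmetry, it suffices to answer each modal move in $M$ by a move of the same kind in $M'$ that restores the hypotheses.

Let $a$ match $a'$, and let $b\ne a$. We first find an agent $b'\neq a'$ matching $b$, extending $f$ if necessary.

- If $b\in F$, take $b'=f(b)$.
- If $b\in G\setminus F$, we are in case (b). Choose $b'\in G'\setminus F'$ with $N'(a',b')=N(a,b)$. If $a\in F$, any choice works, since both values are $\varepsilon$. Otherwise use (S1) and (S3). Extend $f$ by $b\mapsto b'$. All new pairs in its domain and range have value $\varepsilon$, so the hypotheses on $f$ persist.
- If $b\notin G$, use (S2) to choose $b'\neq a'$ outside $G'$ with the corresponding profile over $F'$. If moreover $a\notin G$ and $N(a,b)=s\neq0$, choose $b'$ among the $s$-neighbours of $a'$.

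In each case $a$ still matches $a'$, and $N'(a',b')=N(a,b)$ whenever $a$ and $b$ are linked.

A move to $b$ by $\Diamond^s$ or $[A]$ is answered by a move to $b'$, and staying at $a$ is answered by staying at $a'$. A flip of $\{a,b\}$ is answered by a flip of $\{a',b'\}$. Afterwards both networks are screens, $f$ preserves values, and $a$ matches $a'$. The only pairs inside $G$ or $G'$ that can have been altered lie in the domain or range of $f$.

Finally, consider an addition. If both endpoints lie in $G$, extend $f$ to them as above and copy the addition. Otherwise, by (S1), the addition alters no pair meeting $G$. Answer it by adding a link of the same sign that is already present in $M'$, which exists by (S2). In both cases the hypotheses persist. ∎

**Proof of Corollary 2.** Given a set $P$ of agents, call a link *frustrated* if it is positive and $P$ separates its ends, or negative and $P$ does not separate them. On any cycle, the number of frustrated links has the same parity as the number of negative links.

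We claim that a finite network is unbalanced iff there are sets $X$ and $P$ such that every member of $X$ is linked to exactly two other members of $X$, and exactly one link within $X$ is frustrated.

Given such sets, $X$ is a disjoint union of cycles, and the cycle containing the frustrated link has an odd number of negative links. Conversely, a shortest cycle with an odd number of negative links has no chord, since a chord would produce a shorter one. Take its agents as $X$, delete one link, and choose $P$ so that no link on the remaining path is frustrated. By parity, the deleted link is frustrated.

Thus balance is a universal monadic second-order property of finite networks, and Theorem 2 applies.

If a formula defined balance among all networks, then the unbalanced networks would form an existential second-order class. Such classes are closed under ultraproducts. But a non-principal ultraproduct of cycles of increasing length, each with exactly one negative link, has no cycles and is therefore balanced. ∎
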